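# THE AVERAGE CONVERGENCE OF THE FASTICA ALGORITHM FOR FINITE DATA RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With infinite data, kurtosis-based FastICA asymptotically divides the average inter-channel interference (ICI) by three at every iteration. This paper determines what replaces this "(1/3)rd Rule" when the algorithm reuses one finite record of $N$ snapshots. For any number of sources with nonzero kurtoses, and $N$ large, the average ICI equals a floor plus one geometric term for each two-source saddle point, with an error $O(\theta^t)$ for any fixed $\theta>1/9$. The exact rate deviates from $1/3$ on the scale $N^{-1/2}$. We find its limiting distribution, which is biased towards slower convergence whenever two kurtoses share a sign. Under a nondegeneracy condition, the infinite-data curve plus the floor predicts the finite-data curve at all iterations simultaneously, with relative error $O_P(N^{-1/2}\log N)$.

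## 1. INTRODUCTION

Single-unit FastICA [1] extracts one source from a linear mixture by a fixed-point iteration. With the kurtosis contrast and exact statistics, almost every run converges cubically. The average over initial vectors is slower, because some runs linger near saddle points. Douglas observed in [2] that the average ICI falls by a factor of three per iteration. In [3] he derived this rule for two sources, with an $O(9^{-t})$ remainder for equal kurtoses and a limiting expression for unequal kurtoses under a uniform prior. Douglas, Yuan and Oja [4] extended the rate $1/3$ to $m$ sources. These analyses assume infinite data, for which the iteration can be solved in closed form.

Other work treats individual runs or the final error. Wei [5] shows that the derivative of the infinite-data update has norm three at every non-separating fixed point. Belkin, Rademacher and Voss [6] prove almost-everywhere convergence for a wider class of exact updates, and they handle inexact updates by adding random jumps. Finite-sample accuracy is studied in [7, 8]. To our knowledge, the rate of the averaged transient has not been determined for finite data.

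A direct comparison with the infinite-data run does not settle the question. Near a saddle, an error of size $N^{-1/2}$ triples at every step. The two runs therefore separate after about $\frac12\log_3N$ iterations, whereas the transient lasts about $\log_3N$ iterations. We obtain the following results:

1. The leading constant of the infinite-data rule, with an $O(9^{-t})$ remainder, for any $m$, any nonzero kurtoses and any Lipschitz prior (Theorem 1).
2. Our main result, an expansion of the average ICI for every small smooth perturbation of the update, valid for all $t$ (Theorem 2).
3. The limiting distribution of the finite-data rate, and a uniform approximation of the whole learning curve (Theorem 3).

The main proof compares runs that leave the saddles at the same times. It adapts Shilnikov's boundary-value method (see [9]), with a separate exit time for each coordinate, and uses standard invariant-cone arguments. Dang and Rivière [10] expand averages in terms of eigenvalues at equilibria for Morse–Smale gradient flows. Their theory does not cover the FastICA map, which has critical points and need not be invertible.

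We now fix the model. Let $\mathbf s$ have $m\ge2$ independent entries with zero means, unit variances and kurtoses $\kappa_k\ne0$. The mixtures $\mathbf{As}$, with $\mathbf A$ invertible, are whitened to $\mathbf v=\mathbf{PAs}$, so that $\hat E\{\mathbf{vv}^T\}=\mathbf I$. Here $\hat E$ is the average over $N$ independent snapshots. FastICA replaces the unit vector $\mathbf w$ by the normalization of $\hat E\{(\mathbf w^T\mathbf v)^3\mathbf v\}-3\mathbf w$. In terms of $\mathbf c=\mathbf A^T\mathbf P^T\mathbf w$ and $\hat{\mathbf S}=\hat E\{\mathbf{ss}^T\}$, the new direction is

$$H_N(\mathbf c)=\hat{\mathbf S}^{-1}\hat E\{(\mathbf c^T\mathbf s)^3\mathbf s\}-3(\mathbf c^T\hat{\mathbf S}\mathbf c)\,\mathbf c. \tag{1}$$

For infinite data this becomes $H_0(\mathbf c)=(\kappa_kc_k^3)_k$. We write $F_N$ and $F_0$ for the induced maps on directions, with $\mathbf c$ and $-\mathbf c$ identified. The ICI is the Lipschitz function of direction

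$$\varphi(\mathbf c)=\frac{\sum_kc_k^2}{\max_kc_k^2}-1.$$

## 2. A MODEL FOR FASTICA WITH INEXACT STATISTICS

Put $d=m-1$. We use the maximum norm $|\cdot|$, its induced operator norms, and coordinate vectors $\mathbf e_j$. *Chart $i$* has the coordinates

$$z_k=\sqrt{|\kappa_k/\kappa_i|}\;c_k/c_i,\qquad k\ne i.$$

The unit cubes of the $m$ charts cover all directions and overlap only on their boundaries. In chart $i$, $F_0$ is the map $z_k\mapsto\sigma_{ik}z_k^3$, where $\sigma_{ik}=\operatorname{sign}(\kappa_i\kappa_k)$.

A map $F$ on directions is an *$\varepsilon$-perturbation* if, on the cube $Q=[-2,2]^d$ of every chart,

$$F(z)_k=\sigma_{ik}z_k^3+e_k(z),\qquad e\in C^2,\qquad |e|,\ \|De\|,\ \|D^2e\|\le\varepsilon. \tag{2}$$

The coefficients of the cubic (1) are smooth functions of the sample moments of orders two and four. Hence $F_N$ is an $\varepsilon_N$-perturbation, with $\varepsilon_N$ a constant times the largest error in these moments, once that error is small. In particular, $\varepsilon_N\to0$ almost surely.

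The initial direction has a density whose supremum and Lipschitz constant are at most $L$. Let $p_i$ be its Lebesgue density in chart $i$. The average ICI is

$$\mathcal E_t(F)=E\{\varphi(F^t\mathbf c_0)\},$$

where only $\mathbf c_0$ is averaged.

Let $\beta_{ij}=\sqrt{|\kappa_i/\kappa_j|}$. The *saddle* $q=(\{i,j\},\pm)$ is the direction $\mathbf e_i\pm\beta_{ij}\mathbf e_j$. There are $m(m-1)$ saddles. They are fixed by $F_0$ if $\sigma_{ij}=1$ and have period two otherwise. Define

$$K_q=\int_{|z|\le1,\ z_j=\pm1}p_i(z)\prod_{k\ne i,j}dz_k, \tag{3}$$

which means $p_i(\pm1)$ when $m=2$. The change from chart $i$ to chart $j$ has Jacobian $|z_j|^{-m}$ and acts on this face by sign changes only. Both charts therefore give the same $K_q$.

## 3. THE AVERAGE INTER-CHANNEL INTERFERENCE FOR INFINITE DATA

The rate in the following theorem is that of [3, 4]. We need the contribution of each saddle separately.

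**Theorem 1:** *For infinite data, $\mathcal E_t(F_0)=3^{-t}\sum_qK_q+O(9^{-t})$.*

*Proof:* In chart $i$, let $D_{ij}^\pm=\{z:\pm z_j=|z|\le1\}$. Up to null sets, these regions partition the directions. Put $l=3^t$ and $\psi(y)=\min(y^2,y^{-2})$. On $D_{ij}^\pm$, the ICI at time $t$ differs from $\psi(\beta_{ij}|z_j|^l)$ by at most

$$C\max_{k\ne j}|z_k|^l\le C\sum_{k\ne j}|z_jz_k|^{l/2},$$

whose integral is $O(l^{-2})$.

The marginal density $\bar p$ of $|z_j|$ on this region is Lipschitz, and $\bar p(1)=K_q$. Replacing $\bar p(x)$ by $K_q/x$ costs at most $C\int_0^1x^{l-1}(1-x)\,dx=O(l^{-2})$. After the substitution $y=\beta_{ij}x^l$, the region contributes

$$\frac{K_q}{l}\int_0^{\beta_{ij}}\psi(y)\frac{dy}y+O(l^{-2}).$$

Since $\psi(y)=\psi(1/y)$ and $\int_0^\infty\psi(y)\,dy/y=1$, the regions $D_{ij}^\pm$ and $D_{ji}^\pm$ together contribute $K_q3^{-t}+O(9^{-t})$. ∎

*Implications:* For $m=2$ and a uniform prior, $\sum_qK_q=2/[\pi(\beta_{12}+\beta_{12}^{-1})]$. This is the constant in Theorem 4 of [3].

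## 4. THE AVERAGE INTER-CHANNEL INTERFERENCE FOR PERTURBED UPDATES

**Theorem 2:** *Fix $\theta\in(1/9,1/4)$. There are $\varepsilon_0,C>0$, depending only on $m$, the kurtoses, $L$ and $\theta$, such that every $\varepsilon$-perturbation $F$ with $0<\varepsilon\le\varepsilon_0$ has the following properties.*

*(a) Almost every run converges to one of $m$ fixed points $a_i$, where $a_i$ is within $C\varepsilon$ of $\mathbf e_i$. Within $C\varepsilon$ of each saddle $q$, the map $F^2$ has a unique fixed point. Its derivative there has exactly one eigenvalue outside the unit disc, of the form $\rho_q^{-2}$ with $|\rho_q-1/3|\le C\varepsilon$.*

*(b) Let $\pi_i$ be the probability of converging to $a_i$, and let $\Phi=\sum_i\pi_i\varphi(a_i)$. For all $t\ge0$,*

$$\Big|\mathcal E_t(F)-\Phi-\sum_qK_{q,t}\,\rho_q^{\,t}\Big|\le C\theta^t, \tag{4}$$

*where $K_{q,t}$ depends on $t$ only through its parity, and $|K_{q,t}-K_q|\le C\varepsilon\log(1/\varepsilon)$.*

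*(c) For all $t\ge0$,*

$$|\mathcal E_t(F)-\Phi-\mathcal E_t(F_0)|\le C\varepsilon(1+t)\left(\tfrac13+C\varepsilon\right)^t. \tag{5}$$

*Proof:* Put $\omega=\sqrt\theta>1/3$. Choose $\gamma\in(0,1)$ with $3^{-(1-\gamma)}<\omega$, and then $0<\eta\le1/10$ with $(2\eta)^\gamma\le\omega$. Put $\alpha=\frac13\exp(C_0\varepsilon)$, where $C_0$ is a sufficiently large constant depending only on $m$. We choose $\varepsilon_0$ last, and in particular require $\alpha^{1-\gamma}\le\omega$. A superscript $0$ marks quantities computed for $F_0$.

**Step 1: Orbits with prescribed exit times.** In chart $i$, set $x_k(u)=\sigma_{ik}^uz_k(u)$ at time $u$. This changes neither the initial point nor the ICI, and it gives

$$x(u+1)=f_u(x(u)),\qquad f_u(x)=x^3+e_u(x),\qquad f_{u+2}=f_u.$$

Powers are taken coordinatewise, and $e_u$ obeys the bounds in (2).

For a *label* $\tau\in\{0,1,\dots\}^d$, write $n=\max_k\tau_k$ and $|\tau|_1=\sum_k\tau_k$. Let $B_\tau$ consist of the vectors $b$ with $|b|\le3/4$ and with $|b_k|\ge1/3$ whenever $\tau_k\ge1$. A sequence has *type* $(\tau,b)$ if, for each $k$,

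$$\operatorname{sign}(b_k)\,x_k(u)\in[\tfrac23,2]\quad(u<\tau_k),\qquad x_k(\tau_k)=b_k,\qquad |x_k(u)|\le\tfrac12\quad(u>\tau_k).$$

On sequences of this type, define

$$(Tx)_k(u)=\begin{cases}\big(x_k(u+1)-e_{u,k}(x(u))\big)^{1/3},&u<\tau_k,\\ b_k,&u=\tau_k,\\ f_{u-1,k}(x(u-1)),&u>\tau_k.\end{cases}$$

Because $(2/3)^3<1/3$ and $(3/4)^3<1/2$, the map $T$ preserves the type. The cube root and the cube have derivatives at most $3/4$ on the ranges in which their arguments vary. Thus $T$ is a $4/5$-contraction in the supremum norm. Its fixed point is the unique orbit of type $(\tau,b)$. The equations for $u\le n$ form a closed finite system, so $x(0)$ is a $C^1$ function of $b$ by the implicit function theorem.

Since $T-T^0=O(\varepsilon)$,

$$\sup_u|x(u)-x^0(u)|\le C\varepsilon,\qquad x_k^0(u)=\operatorname{sign}(b_k)\,|b_k|^{3^{u-\tau_k}}. \tag{6}$$

The map $F$ contracts $[-\frac12,\frac12]^d$ into itself, and so has a fixed point $a_i=O(\varepsilon)$ there. Write $a(u)$ for this point in the $x$ coordinates. By (6), $\|Df_u\|\le\eta$ on the segment from $x(u)$ to $a(u)$ once $u-n$ exceeds a constant. Hence

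$$|x(u)-a(u)|\le C\eta^{(u-n)_+}. \tag{7}$$

**Step 2: An integration formula.** If $F(\mathbf c)$ lies in the cube $Q$ of chart $i$, then $F_0(\mathbf c)\in[-3,3]^d$, and so $\mathbf c\in Q$. Every orbit visits the unit cube of some chart infinitely often. It therefore lies in that chart's $Q$ at all times.

Along such an orbit, a coordinate that once has magnitude at most $3/4$ has magnitude at most $1/2$ afterwards. If this happens to every coordinate, the orbit converges to $a_i$.

Otherwise, let $\tau_k\le\infty$ be the first time at which $|x_k|\le3/4$. The contraction of Step 1 still applies, with only a sign prescribed when $\tau_k=\infty$. It expresses $x(0)$ as a Lipschitz function of fewer than $d$ parameters. There are countably many choices of labels and signs, so these initial points form a null set.

Let $\chi$ be the even function that is $0$ on $[0,\frac13]$, $1$ on $[\frac25,\infty)$ and linear in between. For an orbit converging to $a_i$, put

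$$w_{k,0}=1-\chi(x_k(1)),\qquad w_{k,u}=\chi(x_k(u))-\chi(x_k(u+1))\quad(u\ge1),$$

and $W_\tau=\prod_kw_{k,\tau_k}$. These weights are nonnegative, and $\sum_\tau W_\tau=1$ by telescoping. Since $(3/4)^3>2/5$, a nonzero $W_\tau$ forces $b=(x_k(\tau_k))_k$ to lie in $B_\tau$. The recursion then forces the orbit to have type $(\tau,b)$.

The map $b\mapsto x(0)$ is injective, because the orbit determines $b$. With $J_\tau=|\det(\partial b/\partial x(0))|$, a change of variables gives, for bounded measurable $h$,

$$E\{h(\mathbf c_0)\}=\sum_i\sum_\tau\int_{B_\tau}h(x(0))\,p_i(x(0))\,W_\tau J_\tau^{-1}\,db. \tag{8}$$

**Step 3: The Jacobian.** Call $\mathcal A_u=\{k:\tau_k>u\}$ the *active set*. Define $\Gamma_u:\mathbb R^{\mathcal A_u}\to\mathbb R^d$ and square matrices $M_u$ as follows. The map $\Gamma_0$ is extension by zero, and

$$M_u=\text{rows }\mathcal A_u\text{ of }Df_u(x(u))\Gamma_u,\qquad \Gamma_{u+1}=Df_u(x(u))\Gamma_uM_u^{-1}\big|_{\mathbb R^{\mathcal A_{u+1}}}. \tag{9}$$

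The active rows of $\Gamma_u$ form the identity, and its rows with $\tau_k=u$ vanish. Let $G_u$ be its block of inactive rows. If $\|G_u\|\le1$, then

$$\|M_u-\operatorname{diag}(3x_k(u)^2)\|\le\varepsilon,\qquad\|M_u^{-1}\|\le1,\qquad\|G_{u+1}\|\le\tfrac34\|G_u\|+\varepsilon.$$

By induction, (9) is well defined and $\|G_u\|\le4\varepsilon$.

Consider the linear map $\xi\mapsto(\delta x_k(\tau_k))_{k\in\mathcal A_u}$, where $\delta x$ solves the linearized recursion from $\delta x(u)=\Gamma_u\xi$. In the variable $M_u\xi$, this map leaves the coordinates with $\tau_k=u+1$ unchanged. When those coordinates vanish, it is the corresponding map for time $u+1$. It is therefore block triangular. Coordinates with $\tau_k=0$ split off in the same way, and so

$$J_\tau=\prod_{u<n}\det M_u.$$

With (6), this gives $|\log(J_\tau/J_\tau^0)|\le C\varepsilon|\tau|_1$. Also,

$$J^0_\tau=\prod_{k:\,\tau_k\ge1}3^{\tau_k}|b_k|^{1-3^{-\tau_k}}\ge3^{|\tau|_1-d}.$$

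Consequently,

$$J_\tau^{-1}\le C\alpha^{|\tau|_1},\qquad|J_\tau^{-1}-(J^0_\tau)^{-1}|\le C\varepsilon|\tau|_1\alpha^{|\tau|_1}. \tag{10}$$

We also need a stability estimate. Compare (9) along two orbits, at times of equal parity with the same active and exiting coordinates. Writing $\Delta$ for differences, subtraction gives

$$\begin{aligned}\|\Delta\Gamma_{u+1}\|&\le(\mu_u+C\varepsilon)\|\Delta\Gamma_u\|+C|\Delta x(u)|,\\ |\Delta\log\det M_u|&\le C\big(\|\Delta\Gamma_u\|+|\Delta x(u)|\big),\end{aligned} \tag{11}$$

where $\mu_u=\max_{k:\tau_k<u}3x_k(u)^2\le3/4$. Here and below, an empty maximum is zero.

**Step 4: The perturbed saddles.** Fix $q=(\{i,j\},\pm)$. Apply $T$ to 2-periodic sequences, using its first line for coordinate $j$, with sign $\pm$, and its third line for all other coordinates. It is again a contraction. Its fixed point $x^*$ is a 2-periodic orbit within $C\varepsilon$ of $\pm\mathbf e_j$.

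Every fixed point of $F^2$ near $q$ yields such a sequence. This fixed point is therefore unique, and it is the same in charts $i$ and $j$.

By (11), the recursion (9) along $x^*$, with active set $\{j\}$, is a contraction on $\{\|G\|\le4\varepsilon\}$. Let $\Gamma^*$ be its 2-periodic solution. Then $\Gamma_0^*$ is an eigenvector of $DF^2$ with eigenvalue

$$\rho_q^{-2}:=M_0^*M_1^*=9+O(\varepsilon).$$

The other eigenvalues are $O(\varepsilon)$, since $DF^2=9\mathbf e_j\mathbf e_j^T+O(\varepsilon)$. This completes the proof of (a).

**Step 5: Two more iterations at a saddle.** A term of (8) in chart $i$ has *class* $(i,j,\pm)$ if

$$n=\tau_j>\nu:=1+\max_{k\ne j}\tau_k,\qquad\operatorname{sign}b_j=\pm.$$

Let primes denote the term with the same $b$ and with $\tau_j$ increased by two. We claim that

$$|x'(u)-x(u)|\le C\alpha^{n-u}\qquad(u\le n), \tag{12}$$

$$|x'(u+2)-x(u)|\le C\eta^{u-\nu}\qquad(u\ge\nu), \tag{13}$$

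$$|\log(\rho_q^2J'/J)|\le C\omega^{n-\nu}. \tag{14}$$

In either of the first two comparisons, the difference $\Delta$ satisfies

$$|\Delta_k(u+1)-\lambda_k(u)\Delta_k(u)|\le\varepsilon|\Delta(u)|,$$

where $\lambda_k(u)$ is a difference quotient of the cube. For an active coordinate, $\lambda_k\ge4/3$. For an inactive one, either $\lambda_k\le3/4$ or $\Delta_k(u)=0$.

This gives a cone property. If $|\Delta(u)|$ is attained in $\mathcal A_u$, then so is $|\Delta(u+1)|$, and

$$|\Delta(u+1)|\ge\Big(\min_{k\in\mathcal A_u}\lambda_k(u)-\varepsilon\Big)|\Delta(u)|.$$

For (12), the inactive differences vanish at time zero, and each $\Delta_k$ with $k\ne j$ vanishes at its exit time. The cone property thus applies at every $u<n$. By (6), the growth factor is at least

$$\max\Big(\tfrac54,\ 3-C\varepsilon-C\sum_{k\in\mathcal A_u}3^{u-\tau_k}\Big).$$

The last sum has a bounded total over $u$. Hence $|\Delta(n)|\ge C^{-1}\alpha^{-(n-u)}|\Delta(u)|$, and (12) follows from $|\Delta(n)|\le4$.

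For (13), only $j$ is active during $\nu\le u<n$, and $\Delta_j(n)=0$. By the cone property, a nonzero $\Delta(u)$ cannot attain its norm at $j$ for $\nu\le u\le n$. For all $u\ge\nu$, it follows that

$$|\Delta(u+1)|\le\Big(\max_{k:\tau_k<u}\lambda_k(u)+\varepsilon\Big)|\Delta(u)|.$$

These factors never exceed one. By (6), all but a bounded number of them are at most $\eta$. This proves (13).

The factors $\mu_u+C\varepsilon$ in (11) have the same two properties. Inserting (12) and (13) into (11) gives

$$\|\Gamma'_u-\Gamma_u\|\le C\alpha^{n-u}\quad(u<n),\qquad\|\Gamma'_{u+2}-\Gamma_u\|\le C(2\eta)^{u-\nu}\quad(\nu\le u<n).$$

Put $r=\nu+\lfloor\gamma(n-\nu)\rfloor<n$. Both $\alpha^{n-r}$ and $(2\eta)^{r-\nu}$ are $O(\omega^{n-\nu})$. Match $M_u$ with $M_u'$ for $u<r$, and with $M'_{u+2}$ for $r\le u<n$. Summing the errors in (11) gives

$$\log(J'/J)=\log(M'_rM'_{r+1})+O(\omega^{n-\nu}).$$

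Both comparisons apply at time $r$, so

$$|x'(r+2)-x'(r)|+\|\Gamma'_{r+2}-\Gamma'_r\|=O(\omega^{n-\nu}).$$

The periodic repetition of $x'(r),x'(r+1)$ is therefore moved only $O(\omega^{n-\nu})$ by the first contraction of Step 4. It thus lies within $O(\omega^{n-\nu})$ of $x^*$. The second contraction, with (11), gives the same bound for the distances of $\Gamma'_r,\Gamma'_{r+1}$ from $\Gamma^*_r,\Gamma^*_{r+1}$. Hence $M'_rM'_{r+1}=\rho_q^{-2}+O(\omega^{n-\nu})$, which proves (14).

**Step 6: Proof of (c).** Formula (8) represents $\mathcal E_t(F)-\Phi$ when we take

$$h_t=\varphi(x(t))-\varphi(a_i).$$

By (7), $|h_t|\le C\eta^{(t-n)_+}$. For equal $(\tau,b)$ we also have

$$|h_t-h_t^0|\le C\varepsilon\eta^{(t-n)_+}.$$

When $t-n$ is bounded above, this follows from (6). For larger $t-n$, all the points involved lie near the origin, where $\varphi$ is a quadratic form $\langle x,x\rangle$. With $y=x(t)-a(t)$,

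$$h_t-h_t^0=2\langle a(t),y\rangle+\langle y-x^0(t),\,y+x^0(t)\rangle,$$

and (6) and (7) give the bound.

The factors $p_i$ and $W_\tau$ change by $O(\varepsilon)$. By (10), the absolute differences between corresponding terms of (8) sum to at most

$$C\varepsilon\sum_\tau(1+|\tau|_1)\alpha^{|\tau|_1}\eta^{(t-n)_+}\le C\varepsilon\sum_n(1+n)\alpha^n\eta^{(t-n)_+}\le C\varepsilon(1+t)\alpha^t. \tag{15}$$

This proves (5). The same comparison, with $h$ the indicator of a basin, gives $\pi_i=\pi_i^0+O(\varepsilon)$.

**Step 7: Proof of (b).** Let $R_t^q$ be the sum of the terms of classes $(i,j,\pm)$ and $(j,i,\pm)$. Terms without a class, and classified terms with $n\le\nu+2$, all have $|\tau|_1\ge2n-3$. Their total absolute contribution is at most

$$C\sum_n(n+1)^d\alpha^{2n}\eta^{(t-n)_+}\le C\theta^t. \tag{16}$$

Match each term of $R_t^q$ with its primed term in $\rho_q^{-2}R^q_{t+2}$. The unmatched terms are covered by (16). By (12) and (13), the factors $p_i$ and $W_\tau$ change by $O(\omega^{n-\nu})$. By (14),

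$$\rho_q^{-2}/J'=\big(1+O(\omega^{n-\nu})\big)/J.$$

Finally, (13) gives

$$|h'_{t+2}-h_t|\le C\eta^{(t-\nu)_+}\le C\omega^{\min(n,t)-\nu}\eta^{(t-n)_+}.$$

Matched terms therefore differ by at most $C\alpha^{|\tau|_1}\omega^{\min(n,t)-\nu}\eta^{(t-n)_+}$. The sum over $\tau_k$, $k\ne j$, converges because $\alpha/\omega$ is bounded away from one. Since $\eta\le1/10$ and $1/9<\alpha\omega\le\theta$, we obtain

$$|\rho_q^{-2}R^q_{t+2}-R^q_t|\le C\theta^t+C\sum_n\alpha^n\omega^{\min(n,t)}\eta^{(t-n)_+}\le C\theta^t.$$

Thus $\rho_q^{-t}R_t^q$ converges along each parity to a limit $K_{q,t}$, with error $O((\theta/\rho_q)^t)$. Together with (16), this proves (4).

It remains to estimate the coefficients. For $F_0$, a term of class $(i,j,\pm)$ has $x(0)\in D_{ij}^\pm$, because $|x_j(n)|\ge1/3>(3/4)^9\ge|x_k(n)|$ for $k\ne j$. The proof of Theorem 1, with (15) and (16), now gives

$$R_t^q=K_q3^{-t}+O\big(\theta^t+\varepsilon(1+t)\alpha^t\big).$$

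Divide by $\rho_q^t$, and take $t$ of either parity close to a large constant times $\log(1/\varepsilon)$. This yields $K_{q,t}=K_q+O(\varepsilon\log(1/\varepsilon))$. ∎

Theorem 2 does not require a polynomial update, so it also applies to other contrasts.

**Corollary 2.1:** *Let $s_k=\delta\tilde s_k+\sqrt{1-\delta^2}\,Z_k$, with all variables independent. Suppose the $Z_k$ are standard Gaussian and the $\tilde s_k$ are standardized, with nonzero kurtoses $\tilde\kappa_k$ and finite sixth moments. Let $g$ be odd and smooth, with bounded derivatives and $E\{g'''(Z_1)\}\ne0$. For small $\delta>0$, infinite-data FastICA with nonlinearity $g$ obeys (4), with $\Phi=0$ and $\rho_q=1/3+O(\delta^2)$.*

*Proof:* Put $g_\delta(y)=E\{g(y+\sqrt{1-\delta^2}Z_1)\}$. For a Euclidean unit vector $\mathbf c$, Gaussian integration by parts turns the update $E\{\mathbf s\,g(\mathbf c^T\mathbf s)\}-E\{g'(\mathbf c^T\mathbf s)\}\mathbf c$ into

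$$\delta E\{\tilde{\mathbf s}\,g_\delta(\delta\mathbf c^T\tilde{\mathbf s})\}-\delta^2E\{g_\delta'(\delta\mathbf c^T\tilde{\mathbf s})\}\mathbf c.$$

Expand the odd function $g_\delta$ at zero. The linear terms cancel, leaving $\frac16\delta^4g_\delta'''(0)(\tilde\kappa_kc_k^3)_k+O(\delta^6)$ in $C^2$ on the sphere. The induced map is an $O(\delta^2)$-perturbation of $F_0$ for the kurtoses $\tilde\kappa_k$. By independence, it fixes every direction $\mathbf e_i$. ∎

*Implications:* If every $K_q$ is positive and $\varepsilon$ is small enough, all coefficients in (4) are positive. The exact rate is then $\max_q\rho_q$, which is set by the least repelling saddle.

The corollary covers $g(y)=\tanh y$ and $g(y)=ye^{-y^2/2}$. For both, $g(y)/y$ decreases strictly in $|y|$, so $E\{g'''(Z_1)\}=E\{(Z_1^3-3Z_1)g(Z_1)\}<0$.

## 5. THE CONVERGENCE RATE AND LEARNING CURVE FOR FINITE DATA

For $i<j$, define the zero-mean variables

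$$u_{ij}=\frac{2\sigma_{ij}}3\Big(\frac1{\kappa_i}+\frac1{\kappa_j}\Big)(s_i^2-1)(s_j^2-1),$$

$$v_{ij}=\frac{1+\sigma_{ij}}6\Big(\beta_{ij}+\frac1{\beta_{ij}}\Big)\Big(\frac{s_i^2-3}{\kappa_i}+\frac{s_j^2-3}{\kappa_j}-1\Big)s_is_j.$$

Let $(U_{ij},V_{ij})_{i<j}$ be a centered Gaussian vector with the same covariance as $(u_{ij},v_{ij})_{i<j}$. Let $\Phi_N$ be the floor of $F_N$, and let $\bar{\mathcal E}_t$ be the infinite-data average ICI under the uniform prior.

**Theorem 3:** *Suppose the sources have finite eighth moments, and $\mathbf w_0$ is uniform on the sphere and independent of the data.*

*(a) With probability tending to one, the rate $\hat\rho_N=\lim_{t\to\infty}(\mathcal E_t(F_N)-\Phi_N)^{1/t}$ exists. Moreover,*

$$\sqrt N\Big(\hat\rho_N-\frac13\Big)\ \xrightarrow{\ d\ }\ \max_{i<j}\big(U_{ij}+|V_{ij}|\big). \tag{17}$$

*If two kurtoses have the same sign, the limit has mean at least $\frac23\sqrt{2/\pi}$.*

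*(b) If $E\{s_i^6\}>(E\{s_i^4\})^2$ for at least one source, then*

$$\sup_{t\ge0}\left|\frac{\mathcal E_t(F_N)}{\bar{\mathcal E}_t+\Phi_N}-1\right|=O_P\Big(\frac{\log N}{\sqrt N}\Big). \tag{18}$$

*Proof:* Here $\varepsilon=\varepsilon_N=O_P(N^{-1/2})$. Given the data, $\mathbf c_0$ has the direction of a centered Gaussian vector with covariance $\hat{\mathbf S}^{-1}$. Its density relative to the uniform law is $1+O(\varepsilon)$, with a bounded Lipschitz constant. With probability tending to one, Theorem 2 therefore applies with all $K_q$ bounded away from zero, and $\hat\rho_N=\max_q\rho_q$.

We compute $\rho_q$ to first order. In Step 4, the coordinates $x_k^*$ and the rows of $\Gamma^*$ with $k\ne j$ are $O(\varepsilon)$. They affect $x_j^*$ and $M^*$ only through $e_u$ and $De_u$, so discarding them costs $O(\varepsilon^2)$.

In the coordinate $y=\log|x_j|$, the remaining scalar recursion is $y\mapsto3y+\ell_u(y)$, where

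$$\ell_u(y)=\log\frac{H_{N,j}}{H_{0,j}}-\log\frac{H_{N,i}}{H_{0,i}}\quad\text{at}\quad\mathbf c=\mathbf e_i+\zeta\mathbf e_j,\qquad\zeta=\pm\sigma_{ij}^u\beta_{ij}\exp(y).$$

Near $y=0$, $\ell_u$ is $O(\varepsilon)$ in $C^2$, and the periodic orbit has $y=O(\varepsilon)$. Therefore

$$\rho_q=\frac13-\frac{\ell_0'(0)+\ell_1'(0)}{18}+O(\varepsilon^2). \tag{19}$$

Let $k_{31},k_{22},k_{13}$ be the sample fourth cumulants with indices $iiij$, $iijj$, $ijjj$, formed without mean removal, and put $S=\hat S_{ij}$. Expanding (1) gives, up to $O(\varepsilon^2)$ and a term independent of $\zeta$,

$$\ell_u=\frac{k_{31}-\kappa_iS+3k_{22}\zeta+3k_{13}\zeta^2}{\kappa_j\zeta^3}-\frac{3k_{31}\zeta+3k_{22}\zeta^2+(k_{13}-\kappa_jS)\zeta^3}{\kappa_i}.$$

This expansion also holds after differentiation. Apply $\zeta\,d/d\zeta$, and use $\kappa_j\zeta^2=\sigma_{ij}\kappa_i$ at $y=0$. The part that is even in $\zeta$ equals

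$$-6\sigma_{ij}(\kappa_i^{-1}+\kappa_j^{-1})k_{22}.$$

If $\sigma_{ij}=-1$, the odd parts cancel in (19). If $\sigma_{ij}=1$, the odd part equals

$$-3(\zeta+\zeta^{-1})\big(k_{31}/\kappa_i+k_{13}/\kappa_j-S\big).$$

Up to $O(\varepsilon^2)$, we have $k_{22}=\hat E\{(s_i^2-1)(s_j^2-1)\}$ and $k_{31}=\hat E\{(s_i^3-3s_i)s_j\}$, and symmetrically for $k_{13}$. Hence

$$\rho_q=\tfrac13+\hat E\{u_{ij}\}\pm\hat E\{v_{ij}\}+O_P(1/N).$$

The central limit theorem and continuity of the maximum give (17).

If $\sigma_{ij}=1$, then $E\{v_{ij}s_is_j\}=(\beta_{ij}+\beta_{ij}^{-1})/3\ge2/3$. By the Cauchy–Schwarz inequality, $V_{ij}$ has standard deviation at least $2/3$. The mean of the limit is thus at least $E|V_{ij}|\ge\frac23\sqrt{2/\pi}$.

For (b), the fixed point in chart $i$ is $a_i=e(0)+O(\varepsilon^2)$. By (1), its coefficients satisfy

$$c_k/c_i=\kappa_i^{-1}\hat E\{(s_i^3-E\{s_i^4\}s_i)s_k\}+O(\varepsilon^2).$$

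This is the familiar first-order error of single-unit FastICA (compare [7]). After multiplication by $\sqrt N$, it has a normal limit with variance $(E\{s_i^6\}-(E\{s_i^4\})^2)/\kappa_i^2$. This variance is positive for some $i$, and $\pi_i$ has a positive limit. Hence $1/\Phi_N=O_P(N)$.

By Theorem 1 and positivity, $\bar{\mathcal E}_t$ lies between two positive multiples of $3^{-t}$. By (15) and the bound on the prior,

$$|\mathcal E_t(F_N)-\Phi_N-\bar{\mathcal E}_t|\le C\varepsilon(1+t)\alpha^t.$$

For $t\le2\log N$, divide by $\bar{\mathcal E}_t$ to obtain $O_P(N^{-1/2}\log N)$. For larger $t$, the right side is at most $C\varepsilon2^{-t}\le C\varepsilon/N$, and we divide by $\Phi_N$ instead. ∎

*Implications:*

1. For $m\ge3$, two kurtoses always share a sign. The limiting law of the rate is then biased towards slower convergence than the (1/3)rd Rule predicts.
2. Under the condition in (b), the discrepancy has too little time to accumulate before the floor is reached. Equation (18) thus justifies the rule during the transient, and it also describes the crossover to the floor.
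3. That condition fails only if every source takes values in a set of the form $\{0,\pm c\}$. This is the equality case of the Cauchy–Schwarz inequality.

## 6. AN EXACTLY SOLVABLE EXAMPLE

Two binary sources provide an independent check of (17). Put $S=\hat S_{12}$, and assume $|S|$ is small. The snapshots with $s_1=s_2$ and with $s_1=-s_2$ have frequencies $r_1=(1+S)/2$ and $r_2=(1-S)/2$. After whitening and a rotation, they become $\pm\mathbf e_1/\sqrt{r_1}$ and $\pm\mathbf e_2/\sqrt{r_2}$.

The update is then $w_k\mapsto w_k^3/r_k-3w_k$, and the saddles are the two coordinate axes. Their multipliers are $3/(3-1/r_k)$, so

$$\hat\rho_N=\frac{1+3|S|}{3(1+|S|)}=\frac13+\frac23|S|+O(S^2).$$

In Theorem 3, $\kappa_1=\kappa_2=-2$ gives $u_{12}=0$ and $v_{12}=\frac23s_1s_2$, in agreement with this formula. In this example the rate is strictly slower than $1/3$ whenever $S\ne0$.

## 7. CONCLUSIONS

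The (1/3)rd Rule is the infinite-data case of the expansion (4), in which each two-source saddle contributes its own geometric term. The expansion holds at every iteration for sufficiently long finite records, and for other contrasts when the sources are nearly Gaussian in the sense of Corollary 2.1. It yields the distribution of the finite-data rate, and the comparison behind it gives a uniform description of the learning curve. Our results concern one unit and a fixed number of sources. We have not tracked the dependence of the constants on $m$, and symmetric FastICA is not covered.
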